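# The Exact Asymptotic Price of Not Knowing Anchor Items under the Minimal $L_1$ Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential item functioning (DIF) can be identified without anchor items by a minimal $L_1$ condition. We determine how much power this costs. The setting is the two-group, two-parameter logistic model with uniform DIF and bounded parameters, where first the sample size and then the test length $J$ tend to infinity. The cost is governed by the margin $\kappa$ by which the minimal $L_1$ condition holds. For $\kappa=J^{-o(1)}$, we find the minimax loss of one-sided tests near a DIF-free model, including its leading constant. When the items are alike, the loss amounts to subtracting $2\log(1/\kappa)/\sqrt{\log J}$ standard errors from the DIF effect. Anchor-free tests can therefore be guaranteed the local power of an oracle who observes the latent traits if and only if $\log(1/\kappa)=o(\sqrt{\log J})$. The minimax loss is attained by a deconvolution procedure that does not know $\kappa$. For every $J\ge3$, this procedure is asymptotically valid uniformly under the minimal $L_1$ condition. The existing resampling test, in contrast, can have a limiting type-I error arbitrarily close to one.

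## 1 Introduction

An item shows differential item functioning (DIF) when respondents with the same latent trait, but from different groups, answer it differently. A group difference in the trait can imitate DIF in all items at once, so any DIF analysis needs an identifying assumption. The classical assumption is that certain items, the anchors, are known to be DIF-free. Anchor selection (Kopf et al., 2015), regularization (Belzak and Bauer, 2020), item-pair comparisons (Bechger and Maris, 2015) and robust scaling (Halpin, 2024) aim to dispense with this knowledge. Wallin and Huang (2026) give a review.

Chen, Li, Ouyang and Xu (2023) proposed to select, among all equivalent models, the one whose DIF effects have the smallest $L_1$ norm. This minimal $L_1$ (ML1) condition is weak. It allows most items to have DIF, provided that the two directions are roughly balanced. They proved that the resulting estimator is consistent and proposed resampling $p$-values. In their simulations, the method was about as powerful as a test that knew ten anchors. This raises the question studied here: under the ML1 condition, what is lost by not knowing the anchors?

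We answer it for their model with bounded parameters, letting first the sample size $N$ and then the test length $J$ grow. The ML1 condition says that each direction of DIF accounts for less than half of the total discrimination. Suppose that each accounts for at most $1/2-\kappa$. Consider a test of identical items, and a DIF effect equal to $x$ standard errors of an oracle who observes the latent traits. When $\log(1/\kappa)=O(\sqrt{\log J})$, the largest power that a one-sided level-$\alpha$ test can guarantee is

$$
\Phi\left\{\Big(x-\frac{2\log(1/\kappa)}{\sqrt{\log J}}\Big)_+-z_\alpha\right\}+o(1),\qquad z_\alpha=\Phi^{-1}(1-\alpha). \tag{1}
$$

Theorem 2 gives the loss, with its leading constant, for unequal items and all margins $\kappa=J^{-o(1)}$. For polynomially small margins it gives the order of the loss. A margin of $1/\log J$ costs nothing in the limit, although it allows almost every item to have DIF. A margin of $J^{-0.01}$ leaves no guaranteed power beyond $\alpha$ at any fixed $x$.

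Attaining the optimal loss requires a new procedure. The ML1 estimator can have a bias as large as its standard error, and resampling reproduces only part of that bias (Proposition 2). We instead deconvolve the item estimates to check the ML1 condition at each candidate group difference.

Section 2 sets up the model, and Section 3 gives the method and results. Section 4 covers related works and extensions, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 A MIMIC Formulation of DIF

### 2.1 Measurement and Structural Models

We use the multiple indicators, multiple causes (MIMIC) model of Chen et al. (2023). There are $N$ independent respondents and $J\ge3$ binary items. A respondent has group indicator $x\in\{0,1\}$, with $P(x=1)\in(0,1)$ fixed, and latent trait $\theta$. Given $(\theta,x)$, the responses are independent, and

$$
\operatorname{logit}P(Y_j=1\mid\theta,x)=a_j\theta+d_j+\gamma_jx .
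$$

The trait is $N(0,1)$ when $x=0$ and $N(\beta,s^2)$ when $x=1$. Item $j$ is DIF-free if $\gamma_j=0$.

Put $u=\theta-\beta x$ and $\delta_j=\gamma_j+a_j\beta$. The logit then equals $\psi_j^\top\mathbf z$, where $\psi_j=(a_j,d_j,\delta_j)^\top$ and $\mathbf z=(u,1,x)^\top$. The law of the data depends only on $\psi=(s,\psi_1,\dots,\psi_J)$.

We fix $B>1$ and assume throughout that $\psi$ lies in

$$
\Psi_J=\{\psi:\ B^{-1}\le a_j,s\le B,\ \ |d_j|,|\delta_j|\le B\text{ for all }j\}.
$$

We also fix $\alpha\in(0,1/2)$ and write $L=\log J$. The letters $c,C$ denote positive constants that depend only on $B$, $P(x=1)$ and $\alpha$.

### 2.2 Model Identifiability and the Margin

The data do not identify $\beta$. The ML1 condition requires $\beta$ to be the unique minimizer of $\beta'\mapsto\sum_j|\delta_j-a_j\beta'|$.

Let bars denote averages over items. Define weights $w_j=a_j/\bar a$, and let $W(A)=J^{-1}\sum_{j\in A}w_j$ for a set $A$ of items. The **margin** of the model is

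$$
\tfrac12-\max\big(W\{j:\gamma_j>0\},\ W\{j:\gamma_j<0\}\big).
$$

By Proposition 1 of Chen et al. (2023), the ML1 condition holds exactly when the margin is positive. Let $\mathcal P_J\subset\Psi_J$ be the set where it holds, and let $\mathcal P_J(\kappa)$ be the subset with margin at least $\kappa$. On $\mathcal P_J$, both $\beta$ and the $\gamma_j$ are functions of $\psi$, and $|\beta|\le B^2$.

Define $\nu_j=\delta_j/w_j-\bar\delta$ and $m=\bar a\beta-\bar\delta$. Then

$$
\gamma_j=w_j(\nu_j-m).
$$

Here $w_j$ and $\nu_j$ are smooth functions of $\psi$, and $m$ is the $w$-weighted median of $\nu_1,\dots,\nu_J$. The difficulty of anchor-free inference lies entirely in $m$.

## 3 Proposed Method

### 3.1 Parameter Estimation

Let $\hat\psi$ maximize the marginal likelihood over the box $\Psi_J$ with $2B$ in place of $B$. Hats denote plug-in estimates. For a candidate value $t$ of $m$, put $\hat\gamma_j(t)=\hat w_j(\hat\nu_j-t)$.

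Let $\sigma_j^2/N$ and $\tau_j(t)^2/N$ be the delta-method variances of $\hat\nu_j$ and $\hat\gamma_j(t)$. Let $\Lambda$ be the largest eigenvalue of the asymptotic correlation matrix of $(\hat\nu_1,\dots,\hat\nu_J)$.

Our benchmark is an oracle who observes every respondent's $\theta$ and fits a logistic regression to item $j$. With $p_j=P(Y_j=1\mid u,x)$ and $\dot p_j=p_j(1-p_j)$, define

$$
D_j=\mathbb E(\dot p_j\mathbf z\mathbf z^\top),\qquad \mathbf e_\lambda=(-\lambda,0,1)^\top,\qquad V_j(\lambda)=\mathbf e_\lambda^\top D_j^{-1}\mathbf e_\lambda .
$$

The oracle's standard error for $\gamma_j$ is $\tau_j^\circ/\sqrt N$, where $\tau_j^\circ=V_j(\beta)^{1/2}$.

**Proposition 1.**

(i) *For $J\ge3$, the Fisher information $I(\psi)$ is nonsingular. Along any sequence $\psi_N\to\psi$ in $\Psi_J$, the vector $\sqrt N(\hat\psi-\psi_N)$ converges in law to $N(0,I(\psi)^{-1})$.*

(ii) *For $J\ge C$, $\psi\in\mathcal P_J$ and all $j$, we have $\Lambda\le C$, $\ c\le\sigma_j,\tau_j^\circ\le C$, and*

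$$
|\tau_j(m)-\tau_j^\circ|+\big|w_j\sigma_j-V_j(\delta_j/a_j)^{1/2}\big|\le CJ^{-1/2}.
$$

Thus, in a long test, knowing $m$ would be as good as observing the traits.

### 3.2 Statistical Inference

Chen et al. (2023) estimate $m$ by the weighted median of the $\hat\nu_j$. Their Algorithm 2 perturbs the fitted parameters by a draw from the estimated normal law and recomputes $\hat\gamma_j$. The $p$-value is the probability that the resulting change exceeds $|\hat\gamma_j|$ in absolute value. We consider this $p$-value without Monte Carlo error. Let $\mathrm{cv}_\alpha(b)$ be the $1-\alpha$ quantile of $|N(b,1)|$.

**Proposition 2.** *Fix $p\in(0,1/2)$. Let $J$ be odd, $a_j=s=1$ and $d_j=\beta=0$. Let $\gamma_j=1$ for $\lfloor pJ\rfloor$ items and $\gamma_j=0$ for the others. As $N\to\infty$ and then $J\to\infty$, the probability that the resampling $p$-value of a given DIF-free item is below $\alpha$ tends to*

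$$
P\big\{|N(\zeta,1)|>\mathrm{cv}_\alpha\big((\sqrt2-1)\zeta\big)\big\},\qquad \zeta=\Phi^{-1}\Big(\frac1{2-2p}\Big).
$$

*This exceeds $\alpha$, and it tends to one as $p\uparrow1/2$.*

The limit in $N$ may be taken as either the lower or the upper limit. For $\alpha=0.05$, the error is about $0.13$ at $p=0.4$ and $0.33$ at $p=0.49$. The simulations of Chen et al. used DIF effects with nearly balanced signs, and so did not cover this situation.

Our procedure estimates $W\{j:\nu_j>t\}$ using a smooth step function whose frequencies are bounded. For $b>0$, let $f_b$ be the probability density

$$
f_b(y)\ \propto\ \frac{\cosh\sqrt{b^2-y^2}-1}{b^2-y^2},\qquad y\in\mathbb R .
$$

Let $F_b$ be its distribution function and $\chi_b$ its characteristic function. Lemma 1 shows that $\chi_b$ vanishes outside $[-1,1]$ and that $F_b(-b)$ is exponentially small in $b$. Define

$$
G_{b,T}(y)=\frac12+\frac1\pi\int_0^T\chi_b(\omega/T)\,e^{\omega^2/2}\,\frac{\sin\omega y}{\omega}\,d\omega .
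$$

For $Z\sim N(0,1)$, Fourier inversion gives

$$
\mathbb E\,G_{b,T}(y+Z)=F_b(Ty),\qquad\text{and}\qquad |G_{b,T}'|\le Te^{T^2/2}/\pi. \tag{2}
$$

**Algorithm 1.** Put $\alpha_0=\alpha/J$, $\ n=\lceil L\rceil$ and $q=\{2\log(4Jn^3/\alpha_0)\}^{1/2}$.

*Step 1.* Compute $\hat\psi$ and $X_j(t)=\sqrt N(\hat\nu_j-t)/\hat\sigma_j$. For each $r\in\{1/n,2/n,\dots,n\}$ and $T\in\{1,\dots,n\}$, put $\hat b_j=rT/\hat\sigma_j$ and

$$
S_{r,T}(t)=\frac1J\sum_j\hat w_jG_{\hat b_j,T}(X_j(t)),
$$

$$
\hat A_T=\frac{\hat\Lambda^{1/2}\|\hat w\|_2\,Te^{T^2/2}}{\pi J},\qquad \Delta_{r,T}=\frac1J\sum_j\hat w_jF_{\hat b_j}(-\hat b_j)+q\hat A_T .
$$

*Step 2.* Let $\mathcal M$ be the set of all $t$ such that

$$
\min\big(\hat W\{j:X_j(t)\ge-q\},\ \hat W\{j:X_j(t)\le q\}\big)\ge\tfrac12-N^{-1/4} \tag{3}
$$

and, for every pair $(r,T)$,

$$
S_{r,T}(t-r/\sqrt N)\ge\tfrac12-\Delta_{r,T},\qquad S_{r,T}(t+r/\sqrt N)\le\tfrac12+\Delta_{r,T}. \tag{4}
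$$

If there is no such $t$, put $\mathcal M=\{0\}$.

*Output.* For each item, report

$$
\underline\gamma_j=\inf_{t\in\mathcal M}\Big\{\hat\gamma_j(t)-z_{\alpha-\alpha_0}\frac{\hat\tau_j(t)}{\sqrt N}\Big\},\qquad
\overline\gamma_j=\sup_{t\in\mathcal M}\Big\{\hat\gamma_j(t)+z_{\alpha-\alpha_0}\frac{\hat\tau_j(t)}{\sqrt N}\Big\}.
$$

Reject $\gamma_j\le0$ if $\underline\gamma_j>0$, and reject $\gamma_j\ge0$ if $\overline\gamma_j<0$.

**Theorem 1.** *For every $J\ge3$ and every item $j$,*

$$
\limsup_{N\to\infty}\sup_{\psi\in\mathcal P_J}P_\psi(m\notin\mathcal M)\le\alpha_0,\qquad
\limsup_{N\to\infty}\sup_{\psi\in\mathcal P_J}P_\psi(\gamma_j<\underline\gamma_j)\le\alpha .
$$

*The second bound also holds for the event $\gamma_j>\overline\gamma_j$.*

No lower bound on the margin or on the nonzero DIF effects is required.

### 3.3 Optimal Power

For $\psi\in\Psi_J$ and $0<\kappa\le1/4$, define $\rho=\rho(\psi,\kappa)>0$ by

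$$
\frac1J\sum_{l=1}^Jw_l\exp\Big(-\frac{\rho\sqrt{\log J}}{\sigma_l}\Big)=\kappa . \tag{5}
$$

It follows that

$$
\min_l\sigma_l\ \le\ \frac{\rho\sqrt{\log J}}{\log(1/\kappa)}\ \le\ \max_l\sigma_l. \tag{6}
$$

Fix an item $j$ and an effect size $\xi>0$. Let $\mathcal A(\psi,\kappa,\xi)$ be the set of sequences $\psi_N\to\psi$ in $\mathcal P_J(\kappa)$ with $\sqrt N\gamma_j(\psi_N)\to\xi$. The best guaranteed power is

$$
\mathrm{Pow}(\psi,\kappa,\xi)=\sup_{(\phi_N)}\ \inf_{\mathcal A(\psi,\kappa,\xi)}\ \liminf_{N\to\infty}\mathbb E_{\psi_N}\phi_N .
$$

The supremum is over all sequences of possibly randomized tests satisfying

$$
\limsup_N\ \sup\{\mathbb E_{\psi'}\phi_N:\psi'\in\mathcal P_J(\kappa),\ \gamma_j(\psi')\le0\}\le\alpha .
$$

These tests may depend on $\psi$, $\kappa$ and $\xi$. Algorithm 1 uses none of them.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $c_0,c_1>0$ and $J_0$, depending only on $\varepsilon$, $B$, $P(x=1)$ and $\alpha$, such that the following hold for all $J\ge J_0$, all items $j$ and all $\xi>0$.*

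(a) *Let $J^{-c_0}\le\kappa\le1/4$ and $\psi\in\mathcal P_J(\kappa)$. Along every sequence in $\mathcal A(\psi,\kappa,\xi)$, Algorithm 1 satisfies*

$$
\liminf_NP_{\psi_N}(\underline\gamma_j>0)\ \ge\ \Phi\Big(\frac{\xi-2(1+\varepsilon)w_j\rho}{\tau_j^\circ}-z_\alpha\Big)-\varepsilon .
$$

*Along every sequence $\psi_N\to\psi$ in $\mathcal P_J(\kappa)$,*

$$
\liminf_NP_{\psi_N}\big\{\sqrt N(\overline\gamma_j-\underline\gamma_j)\le2z_\alpha\tau_j^\circ+2(1+\varepsilon)w_j\rho+\varepsilon\big\}\ge1-\varepsilon .
$$

(b) *Let $J^{-c_0}\le\kappa\le1/4$, and let $\psi$ be an interior point of $\Psi_J$ at which all items are DIF-free. Then*

$$
\mathrm{Pow}(\psi,\kappa,\xi)\ \le\ \Phi\Big(\frac{\{\xi-2(1-\varepsilon)w_j\rho\}_+}{\tau_j^\circ}-z_\alpha\Big)+\varepsilon .
$$

(c) *If $0<\kappa<J^{-c_0}$, then (a) holds with $C\sqrt{\log J}$ in place of $\rho$, and (b) holds with $c_1\sqrt{\log J}$ in place of $\rho$.*

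For $\kappa=J^{-o(1)}$, the price of not knowing the anchors is therefore a reduction of the DIF effect by $2w_j\rho/\sqrt N$. Not knowing the margin adds nothing at this order.

**Corollary 1.** *Fix $\xi>0$. For each $J$, let $\kappa_J\in(0,1/4]$ and let $\psi^{(J)}$ be a DIF-free interior point of $\Psi_J$. Write $\mathrm{Pow}_J=\mathrm{Pow}(\psi^{(J)},\kappa_J,\xi)$, and let $J\to\infty$.*

(i) *If $\log(1/\kappa_J)=O(\sqrt{\log J})$, then $\mathrm{Pow}_J=\Phi\{(\xi-2w_j\rho)_+/\tau_j^\circ-z_\alpha\}+o(1)$.*

(ii) *If $\log(1/\kappa_J)/\sqrt{\log J}\to\infty$, then $\mathrm{Pow}_J\to\alpha$.*

(iii) *The difference between $\mathrm{Pow}_J$ and the oracle power $\Phi(\xi/\tau_j^\circ-z_\alpha)$ tends to zero if and only if $\log(1/\kappa_J)=o(\sqrt{\log J})$.*

For identical items, $w_j=1$ and $\sigma_j/\tau_j^\circ\to1$, so (i) becomes formula (1).

The form of (5) has a simple explanation. From $J$ noisy item estimates, one can recover frequencies up to about $\sqrt{\log J}/\sigma_l$. A function with these frequencies can approximate a step, outside a gap of half-width $r$, with error about $\exp(-r\sqrt{\log J}/\sigma_l)$ and no better. The median can be located once the average error falls below the margin. Lemmas 1 and 4 supply the two matching bounds.

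## 4 Related Works and Extensions

### 4.1 Related Works

Ouyang et al. (2024) extend the ML1 condition to several traits and covariates. They prove asymptotic normality, under further regularity conditions, as $N$ and $J$ grow together. Ouyang et al. (2026) treat sparse effects of many covariates. To our knowledge, the best power attainable under the ML1 condition has not been determined before.

The closest minimax results concern $J$ independent normal observations, all but $k$ of which share a mean. For $k<J/2$, Kotekal and Gao (2024) use Fourier methods to find the minimax rate for that mean. They show that consistent estimation is possible exactly when $1/2-k/J\gg J^{-1/2}$. Wang et al. (2026) study adaptive intervals in the mixture version of this model. Carpentier et al. (2021) allow $k\ge J/2$ when all shifts have a known sign, using Chebyshev polynomials.

The ML1 condition supplies neither a majority nor a known sign. Its threshold $\kappa=\exp\{-o(\sqrt{\log J})\}$ is much more demanding than $\kappa\gg J^{-1/2}$. Theorem 2 also gives the leading constant, and it holds in the item response model, where the estimates are correlated and unequally precise.

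Other related work includes that of Brennan et al. (2020), who bound the fraction of effects above a threshold. Guo (2023) obtains uniformly valid intervals with invalid instruments by searching over candidate values, and condition (3) is of that kind.

Several of our tools are established. Maximizing over a confidence set for a nuisance parameter is due to Berger and Boos (1994). Identity (2) is kernel deconvolution (Stefanski and Carroll, 1990). Pairing an approximation with two nearly indistinguishable priors follows Lepski et al. (1999) and Cai and Low (2011). The best approximation of the sign function by entire functions was found by Eremenko and Yuditskii (2007); we use elementary substitutes with the same exponent. Proposition 2 is an instance of bootstrap failure for nondifferentiable maps (Dümbgen, 1993; Fang and Santos, 2019).

### 4.2 Extensions

**Simultaneous inference.** The single event $m\in\mathcal M$ serves all items. Replacing $z_{\alpha-\alpha_0}$ by $z_{(\alpha-\alpha_0)/(2J)}$ therefore gives intervals with simultaneous asymptotic coverage at least $1-\alpha$.

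**Other models.** The proof of Theorem 1 uses only the weighted-median representation and uniform asymptotic normality, with positive variances and a consistent covariance estimate. It applies to the multi-group, continuous-covariate and ordinal models of Chen et al. (2023) whenever these properties hold. We do not claim Theorem 2 for those models.

## 5 Discussion

Any positive margin identifies the DIF effects. A guarantee of oracle power in long tests requires a margin of $\exp\{-o(\sqrt{\log J})\}$, and that is also sufficient.

The results have four limitations. First, the limit in $N$ is taken before the limit in $J$, and we give no joint growth rate. Second, the approach to the limit in $J$ is slow. Algorithm 1 is asymptotically valid for short tests, but it should be expected to be conservative there, and we have not evaluated it numerically. Third, the lower bound uses many DIF effects of order $N^{-1/2}$, so assumptions that exclude such effects may lower the price. Finally, for polynomially small margins we obtain the order of the price but not its constant.

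## Appendix A: Proofs of Propositions and Theorems

Proposition 1 is proved in Appendix B, which does not use this appendix.

### A.1 Proof of Proposition 2

Let item 1 be DIF-free, and put $k=(J+1)/2$. As $N\to\infty$, the fitted and perturbed weights tend to one. Since $J$ is odd, with probability tending to one each weighted median is the $k$th smallest value among the DIF-free items.

The limiting errors of $\hat\nu_j$ for these items are exchangeable and normal. Up to a common positive scale, their contrasts have the law of contrasts of independent standard normals $Z_j$. The perturbation supplies an independent copy $Z'$. After multiplication by $\sqrt N$ and division by this scale, the estimate and its resampled change converge jointly to

$$
Z_1-Z_{(k)}\qquad\text{and}\qquad Z_1'-\{(Z+Z')_{(k)}-Z_{(k)}\}.
$$

Order statistics are Lipschitz, so the conditional law of the change given the data converges as well.

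As $J\to\infty$, we have $Z_{(k)}\to\zeta$ and $(Z+Z')_{(k)}\to\sqrt2\zeta$ in probability. The estimate thus has limit law $N(-\zeta,1)$. The conditional law of the change tends in probability to $N(-(\sqrt2-1)\zeta,1)$. Both laws are continuous, which gives the formula.

The formula exceeds $\alpha$ because $\zeta>(\sqrt2-1)\zeta>0$. It tends to one as $\zeta\to\infty$ because $\mathrm{cv}_\alpha(b)\le b+z_{\alpha/2}$. ∎

### A.2 Proof of Theorem 1

**Lemma 1.** *The function $f_b$ is an even probability density that is nonincreasing on $[0,b]$. Its characteristic function vanishes outside $[-1,1]$, and $F_b(-b)\le C(1+b)^2e^{-b}$.*

*Proof.* The unnormalized function is a power series in $b^2-y^2$ with positive coefficients. It is therefore positive and nonincreasing on $[0,b]$. For $y>b$, it equals

$$
\frac{1-\cos\sqrt{y^2-b^2}}{y^2-b^2}\in\Big[0,\ \min\Big\{\frac12,\frac2{(y-b)^2}\Big\}\Big],
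$$

so its integral over $(b,\infty)$ is at most $2$. For $b\ge2$, its integral over $[-1,1]$ is at least $2\{\cosh(b-1)-1\}/b^2$. This proves the tail bound, which is trivial for $b<2$.

The function is entire of exponential type one and square integrable on $\mathbb R$. The Paley–Wiener theorem gives the support of $\chi_b$. ∎

Fix $J$ and a sequence $\psi_N\in\mathcal P_J$ with limit $\psi\in\Psi_J$. By Proposition 1(i) and Skorokhod's representation, we may assume that $\sqrt N(\hat\nu_j-\nu_j)/\sigma_j\to Z_j$ almost surely. The vector $Z$ is centered normal with unit variances, and its covariance matrix has largest eigenvalue $\Lambda$.

Below, $\sigma_j$ and $\Lambda$ are evaluated at $\psi$, while $w_j$, $\nu_j$ and $m$ are evaluated at $\psi_N$. Let $b_j$ and $A_T$ be the corresponding versions of $\hat b_j$ and $\hat A_T$. For a fixed pair $(r,T)$, put

$$
h_j=\sqrt N(\nu_j-m),\qquad H_j(y)=F_{b_j}(Ty/\sigma_j),\qquad \bar H=\frac1J\sum_jw_jH_j(-r),
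$$

$$
M(y)=\frac1J\sum_jw_jH_j(h_j-y),\qquad R(y)=\frac1J\sum_jw_jG_{b_j,T}\Big(\frac{h_j-y}{\sigma_j}+Z_j\Big)-M(y).
$$

**Lemma 2.** *As $N\to\infty$, we have $\Delta_{r,T}=\bar H+qA_T+o_P(1)$ and*

$$
\sup_y\big|S_{r,T}(m+y/\sqrt N)-M(y)-R(y)\big|=o_P(1).
$$

*Moreover, for each $y$ and each $v>0$,*

$$
P\{\pm R(y)>vA_T\}\le e^{-v^2/2},\qquad \mathbb E\sup_y|R(y)|\le\frac{\max_j\sigma_j}{\min_j\sigma_j}A_T .
$$

*Proof.* The difference $G_{b,T}(y)-F_b(Ty)$ is the sine transform of an integrable function that depends continuously on $b$ in $L^1$. By the Riemann–Lebesgue lemma, $G_{b,T}(y)$ is jointly continuous in $b>0$ and $y\in[-\infty,\infty]$. Uniform continuity gives the expansions, whether or not the $h_j$ stay bounded.

By (2), $R(y)$ has mean zero and is an $A_T$-Lipschitz function of a standard normal vector. The tail bound is then the Gaussian concentration inequality.

For the supremum, rescale the frequency in the $j$th term by $\sigma_j$. The dependence on $y$ becomes a common factor $e^{-i\omega y}$, so

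$$
\sup_y|R(y)|\le\frac1\pi\int_0^{T/\min_j\sigma_j}\Big|\frac1J\sum_jw_j\chi_{b_j}\Big(\frac{\sigma_j\omega}T\Big)e^{i\omega h_j}\big(e^{\sigma_j^2\omega^2/2+i\sigma_j\omega Z_j}-1\big)\Big|\frac{d\omega}\omega .
$$

The average inside has mean zero, and its terms with $\sigma_j\omega>T$ vanish. Apply the Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. The root mean square of the average is at most $\Lambda^{1/2}\|w\|_2e^{T^2/2}\omega\max_j\sigma_j/J$. Integration gives the claim. ∎

To prove Theorem 1, it suffices by compactness to consider a sequence as above along which $m$ also converges. The ML1 condition gives $W\{h_j\ge0\}>1/2$ and $W\{h_j\le0\}>1/2$. Consider the event

$$
\max_j\sqrt N|\hat\nu_j-\nu_j|/\hat\sigma_j\le q. \tag{7}
$$

It fails with limiting probability at most $2Je^{-q^2/2}\le\alpha_0/2$. Since $\hat w-w=O_P(N^{-1/2})$, it implies (3) at $t=m$, apart from an event of vanishing probability.

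Next, $H_j(r)=1-H_j(-r)$ gives $M(-r)\ge1/2-\bar H$ and $M(r)\le1/2+\bar H$. By Lemma 2, the limiting probability that any inequality in (4) fails at $t=m$ is at most $2n^3e^{-q^2/2}\le\alpha_0/2$. This proves the first claim.

If $m\in\mathcal M$ and $\gamma_j<\underline\gamma_j$, then $\sqrt N\{\hat\gamma_j(m)-\gamma_j\}/\hat\tau_j(m)>z_{\alpha-\alpha_0}$. The probability of this last event tends to $\alpha-\alpha_0$. The argument for $\overline\gamma_j$ is symmetric. ∎

### A.3 Proof of Theorem 2(a)

**Lemma 3.** *Fix $\eta\in(0,1)$. For all sufficiently large $J$, all $\kappa\in[J^{-\eta/4},1/4]$ and all sequences $\psi_N\to\psi$ in $\mathcal P_J(\kappa)$,*

$$
\liminf_NP_{\psi_N}\big\{\sqrt N\operatorname{diam}\mathcal M\le2(1+\eta)\rho+5\eta\big\}\ge1-\eta .
$$

*Proof.* Let $r$ be the least grid value that is at least $(1+\eta)\rho+\eta$, and let $T=\lfloor(1-\eta/2)\sqrt L\rfloor$. By (6), $r\le C\sqrt L$ and $b_j\le CL$. For large $J$ we have $(1+\eta)T\ge\sqrt L$, and hence $rT\ge\rho\sqrt L+\eta\sqrt L/2$.

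Lemma 1, equation (5) and Proposition 1(ii) now give, for large $N$,

$$
\bar H\le CL^2e^{-c\eta\sqrt L}\kappa,\qquad qA_T\le CLJ^{-3\eta/8}.
$$

Both bounds are $o(\kappa/L)$ as $J\to\infty$. By Lemma 2 and Markov's inequality, the event

$$
\bar H+\Delta_{r,T}+\sup_y|S_{r,T}(m+y/\sqrt N)-M(y)|\le\kappa/L
$$

has lower limiting probability at least $1-\eta$ when $J$ is large.

On this event, suppose that $m+y_1/\sqrt N$ and $m+y_2/\sqrt N$ both lie in $\mathcal M$, with $y_2-y_1\ge2r+2\eta$. Let $y^*=(y_1+y_2)/2$. Since $M$ is nonincreasing, (4) gives

$$
\tfrac12-\kappa/L\le M(y^*+\eta)\le M(y^*)\le M(y^*-\eta)\le\tfrac12+\kappa/L. \tag{8}
$$

We claim that, for every $y$,

$$
|H_j(y)-1(y>0)|=H_j(-|y|)\le H_j(-r)+\frac r\eta\{H_j(y+\eta)-H_j(y-\eta)\}. \tag{9}
$$

This is clear for $|y|\ge r$. By symmetry, it remains to consider $0\le y<r$. Put $y'=(y-\eta)_+$, so that $y'+\eta\le r$. Since $H_j'$ is nonincreasing on $[0,r]$,

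$$
H_j(-y)-H_j(-r)\le\int_{y'}^rH_j'\le\frac r\eta\int_{y'}^{y'+\eta}H_j'.
$$

The interval $[y',y'+\eta]$ lies in $[y-\eta,y+\eta]$, which proves (9).

Apply (9) at $y=h_j-y^*$, average with weights $w_j$, and use (8). For large $J$,

$$
\big|W\{j:h_j>y^*\}-\tfrac12\big|\le(2+2r/\eta)\,\kappa/L<\kappa .
$$

However, the margin forces $W\{h_j>y^*\}\le1/2-\kappa$ if $y^*\ge0$, and $W\{h_j>y^*\}\ge1/2+\kappa$ if $y^*<0$. This is a contradiction. Hence $\sqrt N\operatorname{diam}\mathcal M\le2r+2\eta\le2(1+\eta)\rho+5\eta$. ∎

Put $\ell=2(1+\eta)\rho+5\eta$. By Theorem 1 and Lemma 3, with lower limiting probability at least $1-\alpha_0-\eta$, the set $\mathcal M$ contains $m$ and has diameter at most $\ell/\sqrt N$. On this event,

$$
\sqrt N\underline\gamma_j\ge\sqrt N\hat\gamma_j(m)-w_j\ell-z_{\alpha-\alpha_0}\tau_j(m)-o_P(1),
$$

$$
\sqrt N(\overline\gamma_j-\underline\gamma_j)\le w_j\ell+2z_{\alpha-\alpha_0}\tau_j(m)+o_P(1).
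$$

Along a sequence in $\mathcal A(\psi,\kappa,\xi)$, the variable $\sqrt N\hat\gamma_j(m)$ converges in law to $N(\xi,\tau_j(m)^2)$. As $J\to\infty$, we have $\alpha_0\to0$ and $\tau_j(m)/\tau_j^\circ\to1$ uniformly. Taking $\eta$ small and $c_0\le\eta/4$ proves (a). ∎

### A.4 Proofs of Theorem 2(b), (c) and Corollary 1

The next lemma constructs two distributions whose medians differ, but which nearly coincide once noise is added. Write $\varphi$ for the standard normal density.

**Lemma 4.** *Let $T\ge2$, $\ y_0>0$ and $b=y_0T\ge1$. There are a probability measure $\Pi_+$, with reflection $\Pi_-$, and a number $\kappa^*\ge cb^{-2}e^{-b}$ such that*

$$
\Pi_+(-\infty,y_0)\le\tfrac12-\kappa^*,\qquad \Pi_+(y_0,\infty)\le\tfrac12-\kappa^*,
$$

$$
\int\big(\sqrt{\Pi_+*\varphi}-\sqrt{\Pi_-*\varphi}\big)^2\le CT^2\exp\{(y_0+1)^2-(T-1)^2\}.
$$

*Proof. Step 1: a signed measure with no low frequencies.* Consider the even meromorphic function

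$$
g(z)=\frac1{(z^2-b^2)\cos\sqrt{z^2-b^2}} .
$$

Its poles are real and simple. The positive ones are $b$ and $(b^2+\zeta_k^2)^{1/2}$, where $\zeta_k=(k-1/2)\pi$ and $k\ge1$. Their residues are $1/(2b)$ and $(-1)^k/\{\zeta_k(b^2+\zeta_k^2)^{1/2}\}$, respectively.

Let $\mu_0$ place each residue of $g$ at its pole. This measure is odd. Since $\sum_k\zeta_k^{-2}=1/2$, its total variation is at most $2$.

On the circles $|z|=k\pi$ with $k$ large, $\sqrt{z^2-b^2}=\pm z+O(1/k)$ stays at distance at least one from the zeros of the cosine. Therefore $|g(z)|\le C|z|^{-2}e^{-|\operatorname{Im}z|}$ on these circles. Integrating $e^{i\omega z}g(z)$ over them gives

$$
\int e^{i\omega y}\,d\mu_0(y)=0\qquad(|\omega|\le1).
$$

Integrating $g$ around the right half-discs gives

$$
\mu_0[b,\infty)=\frac1{2\pi}\int_{-\infty}^\infty\frac{dy}{(b^2+y^2)\cosh\sqrt{b^2+y^2}}\ \in\ \Big[\,cb^{-2}e^{-b},\ \frac1{2b}\Big].
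$$

The lower bound comes from $|y|\le1$, and the upper bound from $\cosh\ge1$.

Put $\kappa^*=\mu_0[b,\infty)/4$, and let $\mu$ be the image of $\mu_0$ under $y\mapsto y/T$. Then $\mu$ is supported on $E=\{|y|\ge y_0\}$, and its Fourier transform vanishes on $[-T,T]$.

*Step 2: the two distributions.* Let $f$ be the even probability density proportional to $\int\{1+(y-y')^2\}^{-1}d|\mu|(y')$. The measure $|\mu|/4+\frac12f(y)1_E(y)\,dy$ has mass at most one. Complete it to a symmetric probability measure $Q$ by adding equal masses at $\pm y_0$. Set

$$
\Pi_\pm=Q\pm\mu/4 .
$$

These are probability measures on $E$ and are reflections of each other. We have $\Pi_+(-\infty,y_0)=1/2-\kappa^*$ and $\Pi_+\{y_0\}\ge1/(4b)\ge2\kappa^*$. This proves the first two inequalities.

*Step 3: the Hellinger distance.* Multiply $e^{-\omega^2/2}$ by a smooth cutoff that is zero for $|\omega|\le T-1$ and one for $|\omega|\ge T$, with derivatives bounded independently of $T$. Let $\varphi_T$ be the inverse Fourier transform of the product. Two integrations by parts give

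$$
|\varphi_T(y)|\le CTe^{-(T-1)^2/2}/(1+y^2).
$$

By Step 1, $\mu*\varphi=\mu*\varphi_T$. Hence $|\mu*\varphi|\le CTe^{-(T-1)^2/2}f$.

The density $f$ satisfies $f(y')\ge f(y)/[2\{1+(y-y')^2\}]$. Also, $E\cap[y-y_0-1,\,y+y_0+1]$ has length at least two. It follows that $Q*\varphi\ge ce^{-(y_0+1)^2}f$.

The squared Hellinger distance is at most $\int(\mu*\varphi)^2/(8\,Q*\varphi)$. Substituting the last two bounds completes the proof. ∎

**Reduction to a normal experiment.** Let $\psi$ be a DIF-free interior point. Evaluate $\beta$, $\bar a$, $w_l$, $D_l$ and $V_l$ at $\psi$, and put

$$
k_l=\frac{w_lD_l^{-1}\mathbf e_\beta}{V_l(\beta)},\qquad \sigma_l^\circ=\frac{\tau_l^\circ}{w_l}.
$$

For $h\in\mathbb R^J$, define $\psi_N(h)$ by keeping $s$ fixed and setting

$$
(a_{l,N},d_{l,N})=(a_l,d_l)+\frac{h_l(k_{l1},k_{l2})}{\sqrt N},\qquad \delta_{l,N}=a_{l,N}\Big(\beta+\frac{h_l}{\bar a\sqrt N}\Big).
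$$

Suppose that $W\{h_l<y\}$ and $W\{h_l>y\}$ are both strictly below $1/2-\kappa$. We then call $h$ *centered at $y$*. In that case, $\psi_N(h)\in\mathcal P_J(\kappa)$ for large $N$, and

$$
\sqrt N\gamma_j(\psi_N(h))=a_{j,N}(h_j-y)/\bar a\ \to\ w_j(h_j-y). \tag{10}
$$

Any test based on $(x,Y)$ is also a test based on $(x,u,Y)$. The latter data form $J$ conditionally independent logistic regressions. Since $\mathbf e_\beta^\top k_l=w_l$, their coefficients under $\psi_N(h)$ are $\psi_l+h_lk_l/\sqrt N+O(1/N)$. Since $k_l^\top D_lk_l=(\sigma_l^\circ)^{-2}$, local asymptotic normality gives the limit experiment

$$
U_l\sim N\big(h_l,(\sigma_l^\circ)^2\big),\qquad l=1,\dots,J,\ \text{independently}. \tag{11}
$$

Take any sequence of tests satisfying the level constraint. Their power functions in $h$ are equicontinuous on bounded sets, because the information for $h$ is bounded there. A subsequence therefore converges pointwise.

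For experiments converging to a dominated experiment, a pointwise limit of power functions is a power function in the limit experiment (van der Vaart, 1998, Theorem 15.1). Let $\phi$ be the resulting test in (11). By (10), $\mathbb E_h\phi\le\alpha$ whenever $h$ is centered at some $y\ge h_j$.

By Proposition 1(ii), replacing $\sigma_l$ with $\sigma_l^\circ$ in (5) changes $\rho$ by a factor $1+O(J^{-1/2})$. We make this replacement from now on.

**Choice of priors.** Fix $\eta\in(0,1/2)$, and suppose first that $r=(1-\eta)\rho-\eta$ is at least $\eta$. Put $T=(1+\eta)\sqrt L$. For each $l$, apply Lemma 4 with $y_0=r/\sigma_l^\circ$, obtaining $\Pi_{l,\pm}$ and $\kappa_l^*$. This is allowed because $1\le rT/\sigma_l^\circ\le CL$ for large $J$.

Under the prior with sign $\pm$, draw $h_l/\sigma_l^\circ$ from $\Pi_{l,\pm}$ independently for $l\ne j$. For item $j$, set

$$
h_j^-=-r+\xi/w_j,\qquad h_j^+=\min(r,h_j^-).
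$$

In the rest of the argument, $o(1)$ refers to $J\to\infty$ and is uniform in $\psi$, $\kappa$, $j$ and $\xi$.

Since $rT\le\rho\sqrt L-\eta\sqrt L$, equation (5) gives, for large $J$,

$$
\frac1J\sum_lw_l\kappa_l^*\ge cL^{-2}e^{c\eta\sqrt L}\kappa\ge4\kappa .
$$

Take $c_0\le1/4$. Item $j$ has weight $O(1/J)=o(\kappa)$, and weighted proportions over the other items have variance $O(1/J)=o(\kappa^2)$. By Chebyshev's inequality, under the prior with sign $\pm$, the vector $h$ is centered at $\pm r$ with probability $1-o(1)$.

By (6), $r/\sigma_l^\circ\le Cc_0\sqrt L$. If $c_0$ is small enough in terms of $\eta$, each squared Hellinger distance in Lemma 4 is at most $J^{-1-\eta}$ for large $J$. The two product laws of $(U_l)_{l\ne j}$ are therefore at total variation distance $o(1)$.

**The power bound.** The average rejection probability of $\phi$ under the plus prior is at most $\alpha+o(1)$. This remains true if we switch the coordinates $l\ne j$ to the minus prior and keep $h_j=h_j^+$.

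Now change $h_j^+$ to $h_j^-$. This shifts the independent coordinate $U_j$ by $(\xi-2w_jr)_+/\tau_j^\circ$ standard deviations. By the Neyman–Pearson lemma, the average power under the minus prior is at most

$$
\Phi\{(\xi-2w_jr)_+/\tau_j^\circ-z_\alpha\}+o(1). \tag{12}
$$

Hence some $h$ centered at $-r$, with $h_j=h_j^-$, satisfies the same bound. By (10), the sequence $\psi_N(h)$ belongs to $\mathcal A(\psi,\kappa,\xi)$, after changing finitely many terms.

If instead $(1-\eta)\rho-\eta<\eta$, take $r=0$ and $h_l=0$ for $l\ne j$. Then (12) follows directly from the Neyman–Pearson lemma. In both cases $r\ge(1-\eta)\rho-2\eta$, so a small $\eta$ proves (b).

**Proof of (c).** On the event (7), suppose that $\sqrt N(t-m)>2q\max_l\hat\sigma_l$. Then $\{l:X_l(t)\ge-q\}\subset\{l:\nu_l>m\}$. The latter set has weight at most $1/2-\kappa$, so (3) fails for all such $t$, apart from an event of vanishing probability. The other side is symmetric.

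Thus $\sqrt N\operatorname{diam}\mathcal M\le C\sqrt L$ with lower limiting probability at least $1-\alpha_0$. This bound replaces Lemma 3 in the proof of (a).

For the other half, $\mathrm{Pow}$ is nondecreasing in $\kappa$. Apply (b) at $\kappa=J^{-c_0}$ and use (6). ∎

**Proof of Corollary 1.** In (i), $\rho$ is bounded by (6). The upper bound follows from Theorem 2(b). The lower bound follows from Theorems 1 and 2(a), together with the constant test $\phi_N=\alpha$.

In (ii), the reductions of $\xi$ in Theorem 2(b) and (c) tend to infinity.

For (iii), pass to subsequences along which $\log(1/\kappa_J)/\sqrt L$ has a limit in $[0,\infty]$. Apply (i) or (ii), using (6) and the fact that $w_j$ and $\tau_j^\circ$ are bounded above and away from zero. ∎

## Appendix B: Asymptotic Distribution of $\hat\psi$

### B.1 Proof of Proposition 1(i)

Consider the group $x=0$. Holding $P(Y_j=1)$ fixed makes $d_j$ a smooth function of $a_j$. Along this curve, $\partial p_j/\partial a_j=\dot p_j\,(u-u_j)$ for some number $u_j$, and this derivative has mean zero. For $l\ne j$,

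$$
\frac{\partial}{\partial a_j}P(Y_j=Y_l=1)=\mathbb E\big[\dot p_j\,(u-u_j)\{p_l(u)-p_l(u_j)\}\big]>0 .
$$

Now take a finite or infinitesimal change of parameters that preserves all one-way and two-way response probabilities. For each pair of items, it must either fix both slopes or move them in opposite directions. Three slopes cannot move in pairwise opposite directions. Hence all slopes, and then all intercepts, are fixed.

The same argument in the group $x=1$ determines $sa_j$ and $d_j+\delta_j$. The map from $\psi$ to the positive multinomial cell probabilities is therefore injective, and its derivative has full rank.

It follows that $I(\psi)$ is nonsingular and that $\hat\psi$ is a smooth function of the cell frequencies near their true values. The multinomial central limit theorem and the delta method give the claim along any convergent sequence.

The variances $\sigma_j^2$ and $\tau_j(t)^2$ are positive, because both functionals have nonzero derivative in $\delta_l$ for $l\ne j$. ∎

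### B.2 Proof of Proposition 1(ii)

We have $ce^{-B|u|}\le\dot p_j\le1/4$. Hence the eigenvalues of $D_j$, and the values $V_j(\lambda)$ for $|\lambda|\le B^2$, lie in $[c,C]$.

We use the inequality of Brascamp and Lieb (1976): under a density $e^{-U}$ on $\mathbb R$ with $U''>0$, we have $\operatorname{Var}f\le\mathbb E(f'^2/U'')$. For the conditional law of $u$ given $(Y,x)$,

$$
U''\ge K:=\sum_ja_j^2\dot p_j\ge cJe^{-B|u|}.
$$

Thus, for the smooth functions $S(u,x,Y)$ used below,

$$
\mathbb E\operatorname{Var}(S\mid Y,x)\le\mathbb E\{(\partial_uS)^2/K\}. \tag{13}
$$

**Step 1: a lower bound for the information.** Let $v=(v_0,v_1,\dots,v_J)$ be a direction for $\psi$, and write $I[v]=v^\top I(\psi)v$. Decompose $v_j=v_j'+a_j\mathbf t$, where $\mathbf t\in\mathbb R^3$ is chosen so that $\sum_ja_jv_j'=0$.

Moving every $\psi_j$ in the direction $a_j\mathbf t$ has the same effect on the responses as moving $u$ in the direction $\mathbf t^\top\mathbf z$. This changes only the mean and variance of $u$ in each group. The direction $v_0$ also changes only a variance. The observed-data score in direction $v$ is therefore $\mathbb E(S\mid Y,x)$, where

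$$
S=\sum_jg_j\,(Y_j-p_j)+Q(u,x),\qquad g_j=v_j'^\top\mathbf z,
$$

and $Q(\cdot,x)$ is a polynomial of degree at most two.

Put $\mathcal N^2=\sum_j|v_j'|^2+\mathbb EQ^2$ and $\Gamma=\sum_ja_j\dot p_jg_j$. Then

$$
\mathbb ES^2=\mathbb E\sum_j\dot p_jg_j^2+\mathbb EQ^2\le C\mathcal N^2,
$$

$$
\mathbb E\{(\partial_uS)^2\mid u,x\}=\sum_j\dot p_j(v_{j1}')^2+(\Gamma-\partial_uQ)^2 .
$$

By Cauchy–Schwarz, $\Gamma^2/K\le\sum_j\dot p_jg_j^2$. By equivalence of norms on quadratic polynomials, $\mathbb E\{(\partial_uQ)^2/K\}\le C\,\mathbb EQ^2/J$. Also, $\mathbb E(1/K)\le C/J$. Inserting these bounds in (13) gives

$$
I[v]=\mathbb ES^2-\mathbb E\operatorname{Var}(S\mid Y,x)\ \ge\ \mathbb E\Big(\sum_j\dot p_jg_j^2-\frac{\Gamma^2}K\Big)+\mathbb EQ^2-\frac{C\mathcal N^2}{\sqrt J}.
$$

Since $\sum_ja_jg_j=0$,

$$
\sum_j\dot p_jg_j^2-\frac{\Gamma^2}K=\min_y\sum_j\dot p_j(g_j-a_jy)^2\ \ge\ ce^{-B|u|}\sum_jg_j^2 .
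$$

The smallest eigenvalue of $\mathbb E(e^{-B|u|}\mathbf z\mathbf z^\top)$ is at least $c$. For large $J$, we conclude that

$$
I[v]\ge c\,\mathcal N^2. \tag{14}
$$

**Step 2: a single item.** For $|\lambda|\le B^2$, put $S_j=(\mathbf z^\top D_j^{-1}\mathbf e_\lambda)(Y_j-p_j)$. Then $\mathbb ES_j^2=V_j(\lambda)$ and $\mathbb E(S_jS)=\mathbf e_\lambda^\top v_j'$. By (13), $\mathbb E\operatorname{Var}(S_j\mid Y,x)\le C/J$. Now write

$$
\mathbb E(S_jS)=\mathbb E\{S_j\,\mathbb E(S\mid Y,x)\}+\mathbb E\operatorname{Cov}(S_j,S\mid Y,x).
$$

Cauchy–Schwarz and (14) yield

$$
|\mathbf e_\lambda^\top v_j'|\le\{V_j(\lambda)^{1/2}+CJ^{-1/2}\}\,I[v]^{1/2}. \tag{15}
$$

**Step 3: the variances.** For fixed $t$, the functional $w_j(\nu_j-t)=\delta_j-a_j(\bar\delta+t)/\bar a$ has directional derivative

$$
\mathbf e_\lambda^\top\Big(v_j-\frac{w_j}J\sum_{l=1}^Jv_l\Big),\qquad\lambda=\frac{\bar\delta+t}{\bar a}. \tag{16}
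$$

This is unchanged if each $v_l$ is replaced by $v_l'$. The standard deviation $\tau_j(t)$ is the supremum of (16) over $I[v]\le1$.

Suppose that $|\lambda|\le B^2$. By (14), $|J^{-1}\sum_lv_l'|\le CJ^{-1/2}I[v]^{1/2}$. Together with (15), this gives $\tau_j(t)\le V_j(\lambda)^{1/2}+CJ^{-1/2}$.

Conversely, take $v_j=D_j^{-1}\mathbf e_\lambda$ and set all other components to zero. The observed-data information is at most the complete-data information, so $I[v]\le V_j(\lambda)$. Hence $\tau_j(t)\ge(1-w_j/J)V_j(\lambda)^{1/2}$.

At $t=m$ we have $\lambda=\beta$. At $t=\nu_j$ we have $\lambda=\delta_j/a_j$, and (16) is $w_j$ times the derivative of $\nu_j$, so that $\tau_j(\nu_j)=w_j\sigma_j$. This proves the two approximations and the bounds on $\sigma_j$.

Finally, by (14) and (16), the squared derivatives of $\nu_1,\dots,\nu_J$ in direction $v$ sum to at most $C\sum_j|v_j'|^2\le C\,I[v]$. The asymptotic covariance matrix of $\sqrt N\hat\nu$ therefore has norm at most $C$. Since $\sigma_j\ge c$, it follows that $\Lambda\le C$. ∎
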